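\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\G}{\mathcal G}
\renewcommand{\H}{\mathcal H}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\Z}{\mathcal Z}
\renewcommand{\P}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sc}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\run}{\operatorname{run}}
\newcommand{\Tab}{\operatorname{Tab}}
\newcommand{\Pregame}{\mathbf{Pregame}}
\newcommand{\Game}{}
\renewcommand{\Game}{\mathbf{Game}}
\newcommand{\Tot}{\mathbf{Tot}}
\newcommand{\Mat}{\mathbf{Mat}}
\newcommand{\Ext}{\mathbf{E}}
\newcommand{\parr}{\mathbin{\rotatebox[origin=c]{180}{\&}}}

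\begin{document}

\title{Cups and caps for game theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pregames, now usually called open games, form a symmetric monoidal category whose string diagrams may contain cups but not caps. We construct a $*$-autonomous category, whose morphisms are again games with strategies and equilibria, that contains the pregames between nonempty sets as a full monoidal subcategory. In it every game has a dual, games can take games as inputs, and the cup has a cap, typed with the `par' of linear logic, for which the yanking equations hold. The construction works both for pure strategies and for finitely supported mixed strategies.

The result is optimal in two senses. Every strong symmetric monoidal functor from pregames to a compact closed, or merely traced, category erases the equilibria completely. And for pure strategies, every operation on pregames supplied by any $*$-autonomous extension of this kind is represented by exactly one morphism of ours.
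\end{abstract}

\section{Introduction}

This paper extends the monoidal category of games to a $*$-autonomous category without changing any of its hom-sets, and shows that the further step to a compact closed category cannot be taken without losing the equilibria.

Our starting point is \cite{hedges15}, whose main result is that \emph{pregames} form a symmetric monoidal category $\Pregame$. Its objects are pairs of sets, written $X \otimes S^*$, and it has a cup $\tau_X : X \otimes X^* \to I$, the teleological unit, along which functions can slide. The star is only notation: there is no cap, and a general pregame has no dual. The theory was developed under the name of open games in \cite{ghwz}, given a coherence theorem for diagrams without caps in \cite{hedges17}, and extended to mixed strategies and incomplete information in \cite{bhz}.

We know of two attempts to supply the cap. Bolt, Hedges and Winschel \cite{bhw} try an agent who aims to predict a future value. They show that it fails the yanking equations, and explain informally why passing to a quotient will not rescue that candidate. Hedges \cite{hedges19} obtains a compact closed category by changing the games, so that both strategies and contexts become continuous maps of domains which interact through least fixed points. We keep the original games and ask how much duality they admit. For wires labelled by nonempty sets we prove the following.

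\begin{enumerate}
\item There is a $*$-autonomous category $\Game$ containing $\Pregame$ as a full symmetric monoidal subcategory. In it $X^*$ is the dual of $X$, and $\tau_X$ is evaluation (theorems \ref{thm-star} and \ref{thm-embedding}).
\item A wiring of pregames that uses caps, with at least two values on each wire, is legitimate in $\Game$ exactly when a certain graph is acyclic. The result is then an ordinary pregame (theorem \ref{thm-wiring}).
\item Every strong symmetric monoidal functor from $\Pregame$ to a traced category forgets the equilibria. Even if the functor is defined only on diagrams of utility maximisers, it identifies all normal form games with the same finite sets of moves (theorem \ref{thm-nogo}).
\item For pure strategies, every operation on pregames given by a morphism of any extension as in (1), with dualising object $I$, is given by a unique morphism of $\Game$ (theorem \ref{thm-maximal}).
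\end{enumerate}
We also show that the new ways of combining players produce the expected Nash equilibria (theorems \ref{thm-solvable} and \ref{thm-nash}).

Several ingredients are borrowed. The objects of $\Game$ are Loader's totality spaces \cite{loader} and a weighted variant, built by the orthogonality method of Hyland and Schalk \cite{hs}. For finite sets and real weights they are essentially the classical causal types of Kissinger and Uijlen \cite{ku}, whose description of combs is the model for lemma \ref{lem-types}. Optics and combs are compared in \cite{hc}, and theorem \ref{thm-wiring} is an acyclicity criterion of the kind studied in \cite{sk}. Deterministic higher-order processes are related to the policies of agents in \cite{wilson}. Our rule for combining rationality relations adapts the local contexts of \cite{hedges15} and the Nash product of \cite{cgln}.

It is also known that a monoidal category has abstract $*$-autonomous envelopes, obtained by applying the Chu construction to presheaves or profunctors \cite{shulman,hw}. Their morphisms are pairs of natural transformations. The contribution here is an extension in which the morphisms at every type are games, together with the optimality results (3) and (4).

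\paragraph{Outline}

Section \ref{sec-category} gives the definitions. Section \ref{sec-coherence} proves (1) and (2), section \ref{sec-compact} proves (3), and section \ref{sec-maximal} proves (4). Section \ref{sec-nash} computes equilibria, and section \ref{sec-future} lists what remains open.

\paragraph{Conventions}

The symbol $\Sc$ stands for either $\mathbb N$ (the \emph{pure} case) or $\R_{\geq 0}$ (the \emph{mixed} case). Statements apply to both unless we say otherwise. A \emph{distribution} is a finitely supported $\Sc$-valued function with sum $1$, and a \emph{kernel} $k(y|x)$ assigns a distribution to each $x$. In the pure case these are just elements and functions. As in \cite{hedges17}, sets labelling wires are nonempty, and games are identified along bijections of strategy profiles that preserve all their data. We work within a fixed universe and suppress the rebracketing of products. Monoidal functors are always strong and symmetric.

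A \emph{vector} on a set $W$ is a function $W \to \Sc \cup \{\infty\}$, and a \emph{matrix} is a vector on a product. We put $0 \cdot \infty = 0$ and $s \cdot \infty = \infty$ for $s \neq 0$. A sum is declared to be $\infty$ if it has an infinite term or infinitely many nonzero terms. With this convention arbitrary sums can be regrouped and multiplication distributes over them. So sets and matrices form a compact closed category $\Mat$, with the Kronecker product as tensor and transposition as duality. We write $\langle a, c \rangle = \sum_w a(w) c(w)$, and use $\delta_w$ for a point mass, $\one$ for the constant vector, and $[\varphi] \in \{0,1\}$ for the truth value of $\varphi$.

\section{The category of games}\label{sec-category}

For a set $U$ of vectors, let $U^\perp$ be the set of all $c$ with $\langle a, c \rangle = 1$ for every $a \in U$. As usual, $U \subseteq U^{\perp\perp}$ and $U^\perp = U^{\perp\perp\perp}$.

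\begin{definition}
A \emph{space} $A$ consists of a nonempty set $|A|$ and a set $T_A = T_A^{\perp\perp}$ of vectors on it, called \emph{plays}. The elements of $K_A = T_A^\perp$ are called \emph{contexts}. We require \emph{covering}: each point of $|A|$ lies in the support of some play and of some context.
\end{definition}

Covering forces plays and contexts to have finite entries. In the pure case they are subsets of $|A|$, and each play meets each context in exactly one point. That point is what happens when the play is run in the context.

The dual $A^*$ is obtained by exchanging $T_A$ and $K_A$. The tensor product is
\[ |A \otimes B| = |A| \times |B|, \qquad T_{A \otimes B} = \{ a \otimes b \mid a \in T_A,\ b \in T_B \}^{\perp\perp}. \]
It satisfies covering because a product of contexts is a context. The unit $I = I^*$ has one point and $T_I = \{1\}$. We put $A \multimap B = (A \otimes B^*)^*$ and $A \parr B = (A^* \otimes B^*)^*$.

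\begin{lemma}\label{lem-generate}
If $T_{A_i} = U_i^{\perp\perp}$ for each $i$, then for any bracketing
\[ K_{A_1 \otimes \cdots \otimes A_n} = \{ a_1 \otimes \cdots \otimes a_n \mid a_i \in U_i \}^\perp. \]
\end{lemma}

\begin{proof}
By induction it suffices to take $n = 2$. The inclusion from left to right is clear, so let $m$ belong to the right side. Contracting $m$ with $b \in U_2$ gives an element of $U_1^\perp = K_{A_1}$. Hence $\langle a \otimes b, m \rangle = 1$ for all $a \in T_{A_1}$ and $b \in U_2$. Contracting $m$ with such an $a$ therefore gives an element of $U_2^\perp = K_{A_2}$, as required.
\end{proof}

The plays of $A \multimap B$ are the matrices that send $T_A$ into $T_B$. They are the morphisms of a category $\Tot$. By lemma \ref{lem-generate}, a matrix out of a tensor product is a morphism as soon as it sends products of plays to plays. It follows that $\Tot$ inherits the symmetric monoidal structure of $\Mat$. It also inherits transposition, and
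\[ \Tot(A \otimes B, C^*) = K_{A \otimes B \otimes C} = \Tot(A, (B \otimes C)^*). \]

\begin{definition}
A \emph{game on} a space $A$ consists of
\begin{itemize}
\item a set $\Sigma$ of strategy profiles,
\item a function $\P : \Sigma \to T_A$,
\item a relation $\E \subseteq \Sigma \times K_A$.
\end{itemize}
We read $\sigma \E c$ as `$\sigma$ is rational in context $c$'. A \emph{game} $\G : A \to B$ is a game on $A \multimap B$. A game on $I$ has only one context, and the profiles rational in it are its \emph{equilibria}.
\end{definition}

All the operations on games are instances of a single one.

\begin{definition}\label{def-frame}
A \emph{frame} is a morphism $m : A_1 \otimes \cdots \otimes A_n \to B$ of $\Tot$, where $n \geq 0$. Given games $\G_i$ on $A_i$, the game $m[\G_1, \ldots, \G_n]$ on $B$ is defined as follows.
\begin{itemize}
\item Its profiles are the tuples $\sigma \in \prod_i \Sigma_{\G_i}$. Write $a_i = \P_{\G_i} \sigma_i$.
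\item The play of $\sigma$ is $m(a_1 \otimes \cdots \otimes a_n)$.
\item $\sigma$ is rational in $c \in K_B$ iff $\sigma_i \E_{\G_i} c_i$ for every $i$, where the \emph{local context} $c_i$ is the vector satisfying
\begin{equation}\label{eq-local}
\langle t, c_i \rangle = \langle m(a_1 \otimes \cdots \otimes a_{i-1} \otimes t \otimes a_{i+1} \otimes \cdots \otimes a_n), c \rangle
\end{equation}
for all vectors $t$ on $|A_i|$.
\end{itemize}
\end{definition}

Taking $t = \delta_w$ in \eqref{eq-local} defines $c_i$, and taking $t \in T_{A_i}$ shows that $c_i \in K_{A_i}$. When $n = 0$ we obtain a \emph{trivial} game, with a single profile that is always rational. In this way every morphism of $\Tot$ is a game.

\begin{definition}\label{def-operations}
The \emph{composite}, \emph{tensor product} and \emph{dual} of games are given by the frames
\begin{align*}
(A \multimap B) \otimes (B \multimap C) &\to (A \multimap C) & f \otimes g &\mapsto g \circ f \\
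(A \multimap B) \otimes (A' \multimap B') &\to (A \otimes A' \multimap B \otimes B') & f \otimes g &\mapsto f \otimes g \\
(A \multimap B) &\to (B^* \multimap A^*) & f &\mapsto f^{\mathsf T}
\end{align*}
\emph{Currying} and its inverse are given by the rebracketing frames between $A \otimes B \multimap C^*$ and $A \multimap (B \otimes C)^*$.
\end{definition}

These are frames by lemma \ref{lem-generate}.

\begin{definition}
The \emph{cup} $\tau_A : A \otimes A^* \to I$ is the trivial game with matrix $[w = w']$. The \emph{cap} is its dual $\eta_A : I \to A^* \parr A$.
\end{definition}

Finally we recall the category that we are extending, in the form given in \cite{bhz}. Its objects are pairs of sets, with componentwise product as tensor. An \emph{optic} \cite{riley} from $A = (X,S)$ to $B = (Y,R)$ consists of a set $M$ and kernels $v(m,y|x)$ and $u(s|m,r)$, modulo moving a kernel on $M$ from one to the other. Optics compose by composing forward kernels and backward kernels, retaining both sets $M$. An \emph{optical context} for $A \to B$ consists of an object $\Theta$ and optics $h : I \to \Theta \otimes A$ and $k : \Theta \otimes B \to I$, modulo moving an optic on $\Theta$ from one to the other.

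\begin{definition}\label{def-pregame}
A \emph{pregame} $A \to B$ consists of a set $\Sigma$, an optic $A \to B$ for each element of $\Sigma$, and a relation between $\Sigma$ and optical contexts. In a composite or tensor product, profiles are pairs and their optics are composed or tensored. A pair is rational in $(\Theta,h,k)$ iff each component is rational in the context obtained by absorbing the other's optic into $h$ or $k$. For a tensor product, the other's target also becomes part of $\Theta$.
\end{definition}

In the pure case, lemma \ref{lem-normal} below reduces an optic to a play function $X \to Y$ and a coplay function $X \times R \to S$, and an optical context to a history $x \in X$ and a continuation $k : Y \to R$. Definition \ref{def-pregame} then gives the category $\Pregame$ of \cite{hedges15}. In the mixed case it gives the Bayesian open games of \cite{bhz}, taken up to bijection of profiles and with a rationality relation in place of best responses.

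\section{Coherence theorems}\label{sec-coherence}

Recall that a symmetric monoidal category is \emph{$*$-autonomous} \cite{barr} if it has a full and faithful contravariant endofunctor $(-)^*$ and a natural bijection $\hom(A \otimes B, C^*) \cong \hom(A, (B \otimes C)^*)$. By a \emph{linear expression} we mean a well typed expression built by the operations of definition \ref{def-operations} from morphisms of $\Tot$ and from variables, each variable occurring once.

\begin{theorem}\label{thm-star}
Suppose that two linear expressions have the same type and the same variables, and agree in $\Mat$ whenever matrices are substituted for the variables. Then they agree whenever games are substituted. Consequently spaces and games form a $*$-autonomous category $\Game$, with $I^* = I$.
\end{theorem}

\begin{proof}
Clearly $\id[\G] = \G$, and $m[\G_1, \ldots, \G_n]$ is unchanged if the inputs of $m$ and the games are permuted together. We claim that also
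\begin{equation}\label{eq-subst}
m[m'[\H_1, \ldots, \H_l], \G_2, \ldots, \G_n] = (m \circ (m' \otimes \id))[\H_1, \ldots, \H_l, \G_2, \ldots, \G_n].
\end{equation}
The two sides have the same profiles and plays. Fix a context $c$ and a profile, in which $\H_j$ plays $b_j$ and $\G_i$ plays $a_i$. On both sides the local context of $\G_i$ is given by \eqref{eq-local} with $a_1 = m'(b_1 \otimes \cdots \otimes b_l)$. On the left, the local context of $\H_j$ pairs with a vector $t$ to give
\[ \langle m'(b_1 \otimes \cdots t \cdots \otimes b_l), c_1 \rangle = \langle m(m'(b_1 \otimes \cdots t \cdots \otimes b_l) \otimes a_2 \otimes \cdots \otimes a_n), c \rangle. \]
This is the definition of its local context on the right, which proves \eqref{eq-subst}.

By induction, a linear expression in $\G_1, \ldots, \G_n$ denotes $m[\G_1, \ldots, \G_n]$, where $m(t_1 \otimes \cdots \otimes t_n)$ is the value of the expression at the matrices $t_i$. These values determine $m$, since the $t_i$ can be point masses. This proves the first statement.

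The category laws, the functoriality of $\otimes$, the naturality and coherence of the structural isomorphisms, the functoriality of $(-)^*$, the law $\G^{**} = \G$, and the naturality and invertibility of currying are all equations between linear expressions. They all hold in $\Mat$, so they hold in $\Game$.
\end{proof}

Thus a diagram can be deformed in any way allowed in a compact closed category, provided that both the initial and the final expression are well typed. For example, \emph{every} game $\G : A \to B$ slides along the cup:
\[ \tau_B \circ (\G \otimes \id_{B^*}) = \tau_A \circ (\id_A \otimes \G^*). \]
This is theorem 3 of \cite{hedges15} when $\G$ is a function. Next, the identity matrix is a morphism $\partial : A \otimes (B \parr C) \to (A \otimes B) \parr C$, because it sends $a \in T_A$ and $f : C^* \to B$ to the morphism $c \mapsto a \otimes fc$. We obtain the yanking equation
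\[ (\tau_A \parr \id_A) \circ \partial \circ (\id_A \otimes \eta_A) = \id_A, \]
and its mirror image by duality.

We now locate the pregames inside $\Game$.

\begin{lemma}\label{lem-normal}
An optic $(X,S) \to (Y,R)$ is determined by its matrix
\[ t(x,s,y,r) = \sum_m v(m,y|x) \, u(s|m,r). \]
In an optical context with $\Theta = (N,N')$, the optics $h$ and $k$ amount to a distribution and a kernel, and the context is determined by its matrix
\[ c(x,s,y,r) = \sum_{\theta \in N,\, \theta' \in N'} h(\theta,x) \, k(\theta',r|\theta,y). \]
\end{lemma}

\begin{proof}
Put $v_0(y|x) = \sum_m v(m,y|x) = \sum_s t(x,s,y,r)$, and let $M_0$ be the set of $(x,y)$ with $v_0(y|x) \neq 0$. The kernel $v$ can be carried out by sampling $y$ from $v_0$, storing $(x,y) \in M_0$, and then applying the kernel $v(m,y|x)/v_0(y|x)$ from $M_0$ to $M$. Moving this last kernel onto $u$ gives a representative whose backward kernel is $t/v_0$. This representative depends only on $t$. (In the pure case we have only divided by $1$.)

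Applied to $h$ and $k$, this gives their stated forms. Put $h_0(x) = \sum_\theta h(\theta,x) = \sum_r c(x,s,y,r)$, with support $X_0$. Then $h$ consists of the diagonal copy of $h_0$, an optic $I \to (X_0,1) \otimes (X,S)$, followed by the optic $(X_0,1) \to \Theta$ with forward kernel $h(\theta,x)/h_0(x)$. Moving the latter onto $k$ gives the kernel $c/h_0$. This representative depends only on $c$.
\end{proof}

Regard a set $X$ as the space with $T_X = \{ \delta_x \mid x \in X \}^{\perp\perp}$. Its only context is $\one$, and its plays are the distributions. By lemma \ref{lem-generate}, $X \otimes Y$ is the space $X \times Y$, and $X^* \otimes Y^*$ is its dual.

\begin{lemma}\label{lem-constant}
Let $a$ be a vector on $P \times Q$, with $Q$ nonempty. If $\sum_p a(p,fp) = 1$ for every function $f : P \to Q$, then $a = h \otimes \one$ for a distribution $h$ on $P$.
\end{lemma}

\begin{proof}
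Changing $f$ at a single point $p$ changes at most one term of a sum equal to $1$. So $a(p,q)$ does not depend on $q$.
\end{proof}

\begin{lemma}\label{lem-types}
The contexts of $X \otimes S^*$ are the kernels from $X$ to $S$, and its plays are the vectors $h \otimes \one$ for distributions $h$. The plays and the contexts of $X \otimes S^* \multimap Y \otimes R^*$ are respectively the vectors
\[ v(y|x) \, u(s|x,y,r) \qquad \text{and} \qquad h(x) \, k(r|x,y), \]
for kernels $v$, $u$, $k$ and distributions $h$.
\end{lemma}

\begin{proof}
By lemma \ref{lem-generate}, $K_{X \otimes S^*} = \{ \delta_x \otimes \one \}^\perp$, which is the set of kernels. Every $h \otimes \one$ pairs to $1$ with every kernel, and lemma \ref{lem-constant} shows that no other vector does.

A matrix $t$ is therefore a play of the second space iff it sends each $\delta_x \otimes \one$ to a play of $Y \otimes R^*$. This says that $\sum_s t(x,s,y,r) = v(y|x)$ for a kernel $v$. Equivalently $t = vu$ for a kernel $u$, which is $t/v$ where $v \neq 0$ and is arbitrary elsewhere.

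Now let $c$ be a context. Pairing it with deterministic plays gives
\[ \sum_{x,r} c(x, u(x,r), vx, r) = 1 \]
for all functions $v : X \to Y$ and $u : X \times R \to S$. Fix $v$ and apply lemma \ref{lem-constant} to the choice of $u$. This shows that $c(x,s,vx,r)$ is independent of $s$. Since $v$ was arbitrary, $c(x,s,y,r) = c'(x,y,r)$ for some $c'$. Applying lemma \ref{lem-constant} to the choice of $v$ now gives $\sum_r c'(x,y,r) = h(x)$ for a distribution $h$. So $c = hk$ for a kernel $k$. Conversely,
\[ \sum_{x,y,r,s} h(x) \, v(y|x) \, k(r|x,y) \, u(s|x,y,r) = 1, \]
by summing over $s$, $r$, $y$ and $x$ in that order.
\end{proof}

\begin{theorem}\label{thm-embedding}
The assignment $(X,S) \mapsto X \otimes S^*$, on pairs of nonempty sets, extends to a full and faithful monoidal functor $\Pregame \to \Game$. It sends the teleological unit to the cup $\tau_X$, and a contravariant computation $f^*$ to the dual of $f$.
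\end{theorem}

\begin{proof}
By lemma \ref{lem-normal}, taking matrices is injective on optics and on optical contexts. The representatives found in its proof have matrices of the two forms in lemma \ref{lem-types}. Every vector of those forms arises, by taking $M = X \times Y$ and $\Theta = (X,1)$ respectively. So optics correspond bijectively to plays, and optical contexts to contexts. Hence pregames $(X,S) \to (Y,R)$ correspond bijectively to games $X \otimes S^* \to Y \otimes R^*$.

The composite of optics $(v,u)$ and $(v',u')$, with matrices $t$ and $t'$, has matrix
\[ \sum_{m,m',y,r} v(m,y|x) \, v'(m',z|y) \, u'(r|m',q) \, u(s|m,r) = \sum_{y,r} t(x,s,y,r) \, t'(y,r,z,q). \]
The matrix of a tensor product of optics is the Kronecker product. The structural optics have the corresponding permutation matrices.

The matrix $c$ of an optical context is the contraction of the matrices of $h$ and $k$ along $\Theta$. Absorbing an optic into $h$ or $k$, as in definition \ref{def-pregame}, therefore contracts $c$ with the matrix of that optic. This is exactly \eqref{eq-local} for the frames of composition and tensor product, so rationality relations are preserved too. Finally, the teleological unit has matrix $[x = x']$, and $f^*$ has the transpose of the matrix of $f$.
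\end{proof}

From now on we identify $\Pregame$ with its image. We can now say where a cap may be drawn in a diagram of pregames.

A \emph{wiring} has boxes of types $(X_i,S_i) \to (Y_i,R_i)$ for $1 \leq i \leq n$, and an outer type $(X,S) \to (Y,R)$. Each of these sets is presented as a finite, possibly empty, product of \emph{ports}, which are sets with at least two elements. The ports of $Y_i$, $S_i$, $X$ and $R$ are \emph{producers}, and the others are \emph{consumers}. The \emph{wires} form a bijection from producers to consumers, joining equal sets. The matrix of the wiring is the product of one Kronecker delta for each wire.

The \emph{causal graph} of a wiring has vertices $i^+$, $i^-$ and $\kappa$. The ports of $X_i$ and $Y_i$ belong to $i^+$, those of $R_i$ and $S_i$ to $i^-$, and those of $Y$ and $R$ to $\kappa$. There is an edge $i^+ \to i^-$ for each box. There is also an edge from producer to consumer for each wire whose two ends belong to vertices.

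\begin{theorem}\label{thm-wiring}
The matrix of a wiring is a frame iff its causal graph has no directed cycle. In that case, filling its boxes with pregames produces a pregame.
\end{theorem}

\begin{proof}
By lemmas \ref{lem-generate} and \ref{lem-types}, the matrix is a frame iff
\[ \sum \delta_{x_0}(x) \, k(r|y) \prod_i v_i(y_i|x_i) \, u_i(s_i|x_i,y_i,r_i) = 1 \]
for all $x_0 \in X$ and all kernels $k$, $v_i$, $u_i$. The sum is over all assignments of values to the wires, and each wire is an output of exactly one factor.

If the graph is acyclic, the factors can be ordered so that each is conditioned only on outputs of earlier ones. Summing them out from last to first gives $1$.

Otherwise choose a simple cycle. It contains at least one wire. The factor producing a wire of the cycle can read the preceding wire of the cycle. This includes the case where the edge $i^+ \to i^-$ lies between them, because $u_i$ can read $x_i$. Name two values $0$ and $1$ on each wire, and choose deterministic factors as follows. Wires off the cycle are set to $0$. One wire of the cycle is set to $[z \neq 1]$ and each of the others to $[z = 1]$, where $z$ is the value of the preceding wire. No assignment is consistent with these factors, so the sum is $0$.

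The last statement is the fullness in theorem \ref{thm-embedding}.
\end{proof}

For example, a wire from $S_1$ to $X_2$ lets the players in one box observe an outcome reported by another box. Drawing it needs a cap, and it can be added as long as there is no path from $2^+$ to $1^-$.

\section{Relationship to compact closure}\label{sec-compact}

In a compact closed category $\otimes$ and $\parr$ coincide, and every wiring is allowed. In $\Game$ the identity matrix gives a comparison $\mu : A \otimes B \to A \parr B$, since $\langle a \otimes b, c \otimes d \rangle = 1$ for plays $a,b$ and contexts $c,d$. In this section we show that no more of these comparisons can be made invertible without losing the equilibria.

Call a functor \emph{blind} if it identifies any two games that have the same type, profiles and plays, whatever their rationality relations. For a function $q : Y \to R$, write $\bar q = \tau_R \circ (q \otimes \id) : Y \otimes R^* \to I$.

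For a space $A$, the \emph{maximiser} $\M_A : I \to A \otimes \R^*$ has $\Sigma = T_A$ and $\P a = a \otimes \one$. Its contexts are the morphisms $c : A \to \R$ of $\Tot$, and $a$ is rational in $c$ iff it maximises the mean of the distribution $ca$. For a set $Y$, the pregame $\M_Y$ is the usual utility maximising decision. The normal form game with moves $Y_1, \ldots, Y_n$ and payoff function $q : \prod_i Y_i \to \R^n$ is represented by $\bar q \circ \bigotimes_i \M_{Y_i}$.

Recall that every compact closed category is traced \cite{jsv}.

\begin{theorem}\label{thm-nogo}
\begin{enumerate}
\item[(a)] Every monoidal functor from $\Pregame$ to a traced symmetric monoidal category is blind. There is such a functor, with compact closed target, that makes no further identifications of parallel pregames.
\item[(b)] Consider the symmetric monoidal subcategory of $\Pregame$ generated by computations, teleological units, and the $\M_Y$ for finite sets $Y$. Every monoidal functor from it to a traced symmetric monoidal category identifies all normal form games with the same finite sets of moves.
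\item[(c)] For any spaces $A$ and $B$, either $\mu : A \otimes B \to A \parr B$ is invertible in $\Game$, or every monoidal functor on $\Game$ that makes it invertible is blind.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\V : I \to Y \otimes R^*$ be a pregame in which every profile is rational for every constant continuation. For $q : Y \to R$ define
\[ \mathcal L_q = (\id_Y \otimes \bar q) \circ (\mathrm{swap}_{Y,Y} \otimes \id_{R^*}) \circ (\id_Y \otimes \V) : Y \to Y. \]
This pregame outputs the move of $\V$, but computes the outcome of $\V$ by applying $q$ to its \emph{input}.

If a profile of $\V$ plays $v \otimes \one$, then in $\mathcal L_q$ it plays the constant kernel with value $v$. A context for $\mathcal L_q$ is a distribution $h$ on inputs. By \eqref{eq-local}, the local context of $\V$ is then
\[ k(r|y) = \sum_x h(x) [r = qx], \]
which is constant in $y$. So every profile of $\mathcal L_q$ is always rational, and $\mathcal L_q$ does not depend on $q$.

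On the other hand, let $F$ be a monoidal functor to a traced category. The naturality, superposing and yanking axioms of the trace give
\[ \operatorname{Tr}^{FY}(F \mathcal L_q) = F \bar q \circ (\operatorname{Tr}^{FY}(\mathrm{swap}) \otimes \id) \circ F \V = F(\bar q \circ \V). \]
Hence $F(\bar q \circ \V)$ does not depend on $q$. Taking $\V = \bigotimes_i \M_{Y_i}$, all the morphisms used lie in the subcategory of (b), and (b) follows.

\paragraph{Part (a)}

Let $\Z : I \to I$ have a single profile, which is not rational. A monoidal functor with $F\Z = F\id_I$ is blind. Indeed it satisfies $F\G = F(\G \otimes \Z)$, and $\G \otimes \Z$ is $\G$ with its rationality relation emptied.

Now take $Y = R = \{0,1\}$. Let $\V$ have a single profile, which plays $0$ and is rational exactly for the constant continuations. Then $\bar q \circ \V$ is $\id_I$ when $q$ is constant, and is $\Z$ when $q$ is the identity. So $F$ is blind.

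For the second claim, consider the category whose objects are sets and whose morphisms are families of matrices, up to bijection of index sets. Families are composed and tensored over the product of their index sets. The cups and caps of $\Mat$, as singleton families, make this category compact closed. Forgetting $\E$ is a monoidal functor into it with the required property.

\paragraph{Part (c)}

If $\mu$ is not invertible then $T_{A \otimes B} \subsetneq T_{A \parr B}$. Both sets are closed under $(-)^{\perp\perp}$, so there is some $c \in K_{A \otimes B} \setminus K_{A \parr B}$. Choose $a \in T_{A \otimes B}$. Let $\G : I \to A \otimes B$ have a single profile, which plays $a$ and is rational in every context except $c$. Then $\mu \circ \G = \mu \circ a$. If $F\mu$ is invertible we get $F\G = Fa$, and so
\[ F\Z = F(c \circ \G) = F(c \circ a) = F\id_I. \qedhere \]
\end{proof}

By (b), any compact closed semantics that respects the equations between pregames confuses matching pennies with the $2 \times 2$ game in which all payoffs are zero. This applies whatever is chosen as the cap, and whatever objects and morphisms are added.

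\section{Relationship to other extensions}\label{sec-maximal}

In this section strategies are pure. We write $\P\sigma$ and $\C\sigma$ for the play and coplay functions of a pregame, and call a trivial pregame a \emph{lens}.

\begin{definition}
A \emph{conservative extension} is a $*$-autonomous category $\Ext$ with dualising object $I$, containing $\Pregame$ as a full symmetric monoidal subcategory, in which the transpose $(1,X) \to ((X,1) \multimap I)$ of each teleological unit is invertible.
\end{definition}

By theorems \ref{thm-star} and \ref{thm-embedding}, $\Game$ is a conservative extension. Nothing is assumed about what the other morphisms of $\Ext$ are made of. Let $A_i$, $B_i$, $A$, $B$ be objects of $\Pregame$, and let
\begin{equation}\label{eq-operation}
d : (A_1 \multimap B_1) \otimes \cdots \otimes (A_n \multimap B_n) \to (A \multimap B)
\end{equation}
be a morphism of $\Ext$. Given pregames $\G_i : U_i \otimes A_i \to B_i$, we can curry them, tensor them, compose with $d$ and uncurry. By fullness the result is a pregame
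\[ d(\G_1, \ldots, \G_n) : U_1 \otimes \cdots \otimes U_n \otimes A \to B. \]
We call this the \emph{action} of $d$. It commutes with precomposition at each $U_i$.

\begin{theorem}\label{thm-maximal}
In the pure case, for every conservative extension and every morphism $d$ in it of type \eqref{eq-operation}, exactly one morphism of that type in $\Game$ has the same action as $d$.
\end{theorem}

For uniqueness we use the following standard property of Loader's spaces.

\begin{lemma}\label{lem-product}
In the pure case, every play of $A \otimes B$ is $a \otimes b$ for some plays $a$ and $b$.
\end{lemma}

\begin{proof}
Let $m \in T_{A \otimes B}$ and $c' \in K_B$. For any choice of $c_q \in K_A$ for each $q \in c'$, the set $\bigcup_{q \in c'} c_q \times \{q\}$ meets each product of plays once, so it is a context. Thus $\sum_{q \in c'} \langle m(-,q), c_q \rangle = 1$. By lemma \ref{lem-constant} and covering, $b(q) = \langle m(-,q), c \rangle$ is independent of $c \in K_A$ for every $q$, and $b \in T_B$. Define $a \in T_A$ symmetrically. By covering, $m \subseteq a \times b$. Conversely, given $(p,q) \in a \times b$, choose contexts $c \ni p$ and $c' \ni q$. The context $c \times c'$ must meet $m$, and it meets $a \times b$ only in $(p,q)$.
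\end{proof}

\begin{proof}[Proof of theorem \ref{thm-maximal}]
The idea is to apply $d$ to lookup tables which report where they are consulted, and to use duality to show that each table is consulted only once.

By hypothesis and double duality, the teleological units induce bijections
\begin{equation}\label{eq-transpose}
\begin{split}
\Ext(C, (X,1)) &\cong \Ext(C \otimes (1,X), I), \\
\Ext(C, (1,X)) &\cong \Ext(C \otimes (X,1), I).
\end{split}
\end{equation}
For sets $P$ and $Q$, let $[P,Q]$ be the object $(P,Q) \multimap I$ of $\Ext$, and let $\Tab(P,Q)$ be the object $(Q^P, P)$ of $\Pregame$. Let
\[ \pi : \Tab(P,Q) \otimes (P,Q) \to I \]
be the lens with coplay $(f,p) \mapsto (p, fp)$, and let $e : \Tab(P,Q) \to [P,Q]$ be its transpose. By \eqref{eq-transpose}, $e$ is invertible if $P = 1$ or $Q = 1$.

\paragraph{A generic argument}

For objects $(X,S)$ and $(Y,R)$, put $L = \Tab(X,Y) \otimes \Tab(X \times R, S)$. Let $\run : L \otimes (X,S) \to (Y,R)$ be the lens with play and coplay
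\[ (v,u,x) \mapsto vx, \qquad (v,u,x,r) \mapsto (x, (x,r), u(x,r)). \]
Every pregame $\G : (Z,V) \otimes (X,S) \to (Y,R)$ equals $\run \circ (\widehat\G \otimes \id)$ for some pregame $\widehat\G : (Z,V) \to L$ with the same profiles. To see this, let $\widehat\G$ have play and coplay
\begin{align*}
z &\mapsto (\lambda x . \P\sigma(z,x),\ \lambda (x,r) . \mathrm{pr}_S \, \C\sigma(z,x,r)), \\
(z, x', (x,r)) &\mapsto \mathrm{pr}_V \, \C\sigma(z,x,r).
\end{align*}
In the context $((z,x),k)$, the local context of $\widehat\G$ is $(z, \lambda (v,u) . (x, (x, k(vx))))$. This determines $z$, $x$ and $k$. So we can declare $\sigma$ rational in it iff $\sigma \E_\G ((z,x),k)$, and irrational in contexts of any other form.

We also need that in $\Ext$ the currying of $\run$ factors through $e \otimes e$. By \eqref{eq-transpose}, the two evaluation morphisms correspond to morphisms
\[ \alpha : [X,Y] \otimes (X,1) \to (Y,1), \qquad \beta : [X \times R, S] \otimes (X,S) \to (1,R). \]
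Both $\alpha \circ (e \otimes \id)$ and $\beta \circ (e \otimes \id)$ correspond to instances of $\pi$. So the first is the lens with play $(v,x) \mapsto vx$ and coplay $(v,x) \mapsto x$, and the second is the lens with coplay $(u,x,r) \mapsto ((x,r), u(x,r))$. Therefore applying $e \otimes e$, copying $X$, and then applying $\alpha \otimes \beta$ gives $\run$, as required.

\paragraph{Reduction to one pregame}

Write $A_i = (X_i,S_i)$, $B_i = (Y_i,R_i)$, $A = (X,S)$ and $B = (Y,R)$. Let $\run_i : L_i \otimes A_i \to B_i$ be as above, and put
\[ \D = \pi \circ (\id_{\Tab(Y,R)} \otimes d(\run_1, \ldots, \run_n)). \]
For any pregame $\K$ with target $B$, the pregame $\pi \circ (\id \otimes \K)$ has coplay
\[ (k,z) \mapsto (\P\sigma z, \C\sigma(z, k(\P\sigma z))), \]
and $\sigma$ is rational at its history $(k,z)$ iff $\sigma \E_\K (z,k)$. So it determines $\K$. Together with the factorisation through $\run$, this shows that two morphisms of type \eqref{eq-operation}, possibly in different extensions, have the same action iff they give the same $\D$.

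Since $A = \Tab(1,X) \otimes \Tab(S,1)$, the source of $\D$ is a tensor product of $2n+3$ objects $\Tab(P_j,Q_j)$. A history for $\D$ is a tuple $f$ of functions $f_j : P_j \to Q_j$. Each profile $\sigma$ has a coplay function $f \mapsto p(f) \in \prod_j P_j$, whose components we call the \emph{queries}. By the previous step, $\D$ factors in $\Ext$ as $d^\flat \circ \bigotimes_j e$, for some $d^\flat : \bigotimes_j [P_j,Q_j] \to I$.

The two queries to $L_i$ always have the form $x_i$ and $(x_i,r_i)$, with the same $x_i$. This is because $\run_i$, and hence $\D$, factors at $L_i$ through the lens with identity play and with coplay $(x,r) \mapsto (x,(x,r))$.

\paragraph{Each table is consulted once}

Fix $j$, and fix $f_l$ for all $l \neq j$. Let $\iota_l : (1,P_l) \to \Tab(P_l,Q_l)$ be the lens with play $f_l$ and identity coplay, and put $V = \prod_{l \neq j} P_l$. Composing $d^\flat$ with the morphisms $e \circ \iota_l$ gives a morphism $[P_j,Q_j] \otimes (1,V) \to I$. By double duality it equals $\ev \circ (\id \otimes \K)$ for some $\K : (1,V) \to (P_j,Q_j)$, and by fullness $\K$ is a pregame. Composing with the remaining $e$ gives an equation between pregames,
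\[ \D \circ \Big( \id \otimes \bigotimes_{l \neq j} \iota_l \Big) = \pi \circ (\id \otimes \K). \]
Every profile of the right side has a coplay of the form $f_j \mapsto (p_0, g(f_j p_0))$, where $p_0 \in P_j$ and $g : Q_j \to V$. So the same holds for every profile of the left side. In particular, changing $f_j$ away from the point $p_j(f)$ does not change $p(f)$. Changing the tables one at a time, we conclude that for every profile
\begin{equation}\label{eq-once}
f'_j(p_j(f)) = f_j(p_j(f)) \text{ for all } j \quad \Longrightarrow \quad p(f') = p(f).
\end{equation}

\paragraph{Existence}

A morphism of type \eqref{eq-operation} in $\Game$ is the same as a game on $W^*$, where
\[ W = B^* \otimes (A_1 \multimap B_1) \otimes \cdots \otimes (A_n \multimap B_n) \otimes A. \]
A tuple $f$ consists of $k : Y \to R$, pairs $(v_i,u_i)$, and $x \in X$. Let $a_f \subseteq |W|$ be the product of the graph of $k$, the matrices of the lenses $(v_i,u_i)$, and $\{x\} \times S$. By lemmas \ref{lem-types} and \ref{lem-product}, $f \mapsto a_f$ is a bijection onto $T_W$.

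A point of $|W|$ amounts to a query and an answer for each table, where the two queries to $L_i$ share their $x_i$. It lies in $a_f$ iff its answers are those given by $f$. Fix a profile $\sigma$ of $\D$, and let $w(f)$ be the point with queries $p_j(f)$ and answers $f_j(p_j(f))$. Let $t_\sigma$ be the set of all the points $w(f)$.

Certainly $w(f') \in a_{f'}$. If also $w(f) \in a_{f'}$, then \eqref{eq-once} gives $w(f) = w(f')$. So $t_\sigma$ meets each $a_{f'}$ exactly once, which means that it is a play of $W^*$. Define $d'$ to have the profiles of $\D$ and the plays $t_\sigma$, with $\sigma$ rational in $a_f$ iff it is rational in $\D$ at the history $f$.

It remains to compute the pregame $\D$ associated with a morphism of $\Game$. In $\Game$, the morphism $\bigotimes_j \Tab(P_j,Q_j) \to W$ made from $e$, the curried $\run_i$ and $\id_A$ is trivial. Its matrix relates $(f,p)$ to $w$ iff $w \in a_f$ and $w$ has queries $p$. Hence, for any game on $W^*$, the associated pregame has the following description:
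\begin{itemize}
\item a profile with play $t$ has the coplay sending $f$ to the queries of the point $t \cap a_f$;
\item it is rational at the history $f$ iff it is rational in the context $a_f$.
\end{itemize}
For $d'$ this description gives $\D$. So $d'$ has the same action as $d$.

\paragraph{Uniqueness}

The same description shows that a game on $W^*$ can be recovered from its associated pregame. Every context is some $a_f$, so the rationality relation is determined. A point of $a_f$ is determined by its queries, so each $t \cap a_f$ is determined. Since the sets $a_f$ cover $|W|$, each play $t$ is determined.
\end{proof}

\section{Relationship to Nash equilibria}\label{sec-nash}

In \cite{hedges15} the equilibria of two diagrams are computed, one for two simultaneous players and one for two successive players. In $\Game$ we can classify all the frames that close a collection of decisions.

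Take pure strategies, and recall that a \emph{decision} is a pregame $X_i \to Y_i \otimes R_i^*$ whose profiles are the functions $\sigma_i : X_i \to Y_i$, each playing itself. Call a function $o : \prod_i Y_i \to \prod_i X_i$ \emph{solvable} if, for every tuple $\sigma$, the equations $y_i = \sigma_i(o_i y)$ have a unique solution $y(\sigma)$. This condition is Witsenhausen's \cite{witsenhausen}, and underlies the games of \cite{hdc}. It also appears in physics as the consistency condition of Baumeler and Wolf \cite{bw}.

\begin{theorem}\label{thm-solvable}
In the pure case, frames $m : \bigotimes_{i=1}^n (X_i \multimap Y_i \otimes R_i^*) \to I$ correspond bijectively to pairs consisting of a solvable function $o$ and a function $q : \prod_i Y_i \to \prod_i R_i$. For decisions $\G_i$, a profile $\sigma$ is an equilibrium of $m[\G_1, \ldots, \G_n]$ iff $\sigma_i \E_{\G_i} (x_i,k_i)$ for all $i$, where
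\[ x_i = o_i(y(\sigma)), \qquad k_i z = q_i(y(\lambda x . z,\ \sigma_{-i})). \]
Suppose that $R_i = \R$, and that $\sigma_i \E_{\G_i} (x,k)$ means that $\sigma_i x$ maximises $k$. Then these are exactly the pure Nash equilibria for the payoffs $q(y(\sigma))$.
\end{theorem}

\begin{proof}
By lemmas \ref{lem-generate} and \ref{lem-types}, $m$ is a frame iff $\sum_{x,y,r} m(x,y,r) [y = \sigma x] = 1$ for every $\sigma$. For constant $\sigma$ this says that $m$ is the graph of a function $y \mapsto (oy, qy)$. For general $\sigma$ the sum then counts the solutions of $y = \sigma(oy)$. This proves the first claim.

By lemma \ref{lem-types}, the local context of $\G_i$ is the matrix of some pair $(x_i,k_i)$. By \eqref{eq-local}, it contains the point $(o_i y, y_i, q_i y)$ whenever $y$ satisfies the equations of all players other than $i$. Taking $y = y(\sigma_i', \sigma_{-i})$ for an arbitrary $\sigma_i'$, we obtain
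\[ o_i y = x_i, \qquad q_i y = k_i(\sigma_i' x_i). \]
The choices $\sigma_i' = \sigma_i$ and $\sigma_i' = \lambda x . z$ give the stated formulas. The second equation also shows that player $i$ has no profitable deviation iff $\sigma_i x_i$ maximises $k_i$.
\end{proof}

The two diagrams of \cite{hedges15} are the cases $o(y_1,y_2) = (\bullet,\bullet)$ and $o(y_1,y_2) = (\bullet,y_1)$. For a new case, let player $0$ observe nothing and choose which of two other players sees the other's move. With $Y_0 = \{1,2\}$ and $X_i = Y_i = \{0,1\}$ for $i = 1,2$, put
\[ o_1 y = [y_0 = 1] \, y_2, \qquad o_2 y = [y_0 = 2] \, y_1. \]
This is solvable, since $y_0$ fixes the order of play. No diagram without caps, containing each of the three decisions once, has this frame. In such a diagram the decisions can be listed so that each observation depends only on earlier moves, whereas here $o_1$ depends on $y_2$ and $o_2$ on $y_1$.

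A player can also choose a play of any space, for instance a frame in which the other players are placed. Nash's existence theorem extends to such players. By lemma \ref{lem-generate}, a frame $\bigotimes_i (A_i \otimes \R^*) \to I$ is the same as a morphism $m : \bigotimes_i A_i \to \R^n$ of $\Tot$. Let $U_i(a_1, \ldots, a_n)$ be the mean of the $i$th coordinate under the distribution $m(a_1 \otimes \cdots \otimes a_n)$.

\begin{theorem}\label{thm-nash}
The equilibria of $m[\M_{A_1}, \ldots, \M_{A_n}]$ are the Nash equilibria of the game with strategy sets $T_{A_i}$ and payoffs $U_i$. In the mixed case, if every $|A_i|$ is finite, an equilibrium exists.
\end{theorem}

\begin{proof}
By \eqref{eq-local}, the local context of player $i$ sends $a_i'$ to the $i$th marginal of $m(a_1 \otimes \cdots a_i' \cdots \otimes a_n)$. This proves the first claim.

Under the additional hypotheses, $T_{A_i}$ is the intersection of a finite-dimensional orthant with hyperplanes. By covering it is nonempty and bounded, so it is compact and convex. Covering also shows that each of the finitely many vectors $m\delta_w$ has finite support and finite entries. So each $U_i$ is the restriction of a real multilinear form. Now apply the theorem of Debreu, Glicksberg and Fan \cite[theorem 1.2]{ft}: a game with finitely many players has a Nash equilibrium if its strategy sets are nonempty compact convex subsets of Euclidean spaces, and each payoff is continuous and is quasiconcave in that player's own strategy.
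\end{proof}

\section{Future directions}\label{sec-future}

\begin{itemize}
\item We have proved theorem \ref{thm-maximal} only for pure strategies. With mixed strategies lemma \ref{lem-product} fails, because plays can be correlated, and we do not know whether the theorem survives.

\item Theorem \ref{thm-maximal} concerns operations on pregames. It does not compare different extensions at still higher types, such as operations on operations.

\item Nonemptiness is needed for our embedding, since the set $X \times \emptyset$ does not remember $X$. Games with impossible moves or outcomes would call for a finer notion of space.

\item Theorem \ref{thm-nogo} shows that a compact closed semantics which detects equilibria must separate some diagrams that are equal as pregames, such as the various $\mathcal L_q$. It would be useful to know how little extra information is enough.
\end{itemize}

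\end{document}
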